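\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\av}[1]{\langle #1\rangle_{\tau}}

\title{Denoising with source-consistent outputs: the worst-case SNR-averaged
error at information dimension $d$ is $2d/(1+d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary process is observed in white Gaussian noise of variance
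$\sigma^2$. For certain memoryless and Markov sources, Zhou and Jalali showed
that the mean square error of their quantized maximum a posteriori (Q-MAP)
denoiser, divided by $\sigma^2$, tends to the information dimension $d$ of the
source. They asked for a general theorem. Q-MAP is source-consistent: up to
quantization, it only outputs patterns that the source can produce. This paper
determines exactly what $d$ guarantees for denoisers with this property, when
the normalized error is averaged over noise levels on the decibel scale. For
every bounded stationary ergodic source, a reweighted patch version of Q-MAP
has average error at most $2d/(1+d)$, in the limit of long sequences, long
patches and high SNR. It needs only a clean training sequence, does not use
$\sigma$, and runs in polynomial time. The probability flow of diffusion
models, with exact scores, obeys the same bound. Conversely, for every
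$d\in(0,1)$ and $\epsilon>0$, there is a source of dimension $d$ on which every
denoiser that is source-consistent on long patches has average error at least
$2d/(1+d)-\epsilon$. This includes Q-MAP with long windows and fine
quantization. The worst-case loss relative to the conditional mean is therefore
exactly the factor $2/(1+d)$.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\Xb=(X_i)_{i\in\mathbb Z}$ be a stationary process with values in $[0,1]$.
A denoiser observes $Y^n=X^n+\sigma Z^n$, where $Z^n$ is standard Gaussian and
independent of $\Xb$, and outputs an estimate $\hat X^n$. The conditional mean
attains the minimum mean square error (MMSE), but it is hard to compute, and
its output need not be a signal that the source could have produced. Many
denoisers instead search the plausible signals for one that is close to $Y^n$.

The Q-MAP denoiser of Zhou and Jalali \cite{ZJ,ZWJ} is a principled method of
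this kind. They analyzed it for memoryless discrete-continuous mixtures and for
a class of first-order Markov sources. In both cases its error is
$(d+o(1))\sigma^2$ as $\sigma\to0$, where $d$ is the information dimension.
They expected a similar statement for all well-behaved structured sources, and
left its formulation open. Their analysis identifies, at each position, which
of finitely many local structures is present. A general source of dimension $d$
has no such description. This raises the question studied here: \emph{how well
can one denoise with plausible outputs, if the only assumption on the structure
of the source is its information dimension?}

The standard general guarantee is a factor of two. A sample from the posterior
has the law of the source and twice the MMSE \cite{BM}, and the same factor
appears for Donoho's minimum complexity denoiser \cite{Donoho}. The best error
among estimates with the law of the source is given by a transport problem
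\cite{FMM}, whose value is rarely explicit. For sources with a smooth density,
the probability flow removes the factor of two at high SNR \cite{Theis}.

The closest earlier results concern errors integrated over all noise levels.
Zadik \cite{Zadik} and Pathak and Zhivotovskiy \cite{PZ} identified the
integrated error of least squares with a Gaussian width. By Theorem 2.1 of
\cite{IM}, the integral of the error of the optimal transport estimator against
$d\sigma/\sigma^2$ is at most twice that of the MMSE, and the constant is
sharp. Small noise levels make a vanishing contribution to this integral, so it
does not determine the behavior at high SNR.

We show that the answer to the question is the function
\begin{equation}\label{eq:phi}
\phi(d)\triangleq\frac{2d}{1+d}.
\end{equation}
Here the error is divided by $\sigma^2$ and averaged over $\ln\sigma$. For
general sources, this is the sense in which the MMSE itself equals $d$. Two
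denoisers have error at most $\phi(d)$ on every bounded ergodic source, with no
mixing or smoothness assumption. One is a patch version of Q-MAP whose weights
are chosen so that each patch is used as often as the source produces it. The
other is the probability flow. In the worst case, no denoiser whose long
patches lie in the support of the source does better, even if it knows the
source distribution and $\sigma$. The loss $2/(1+d)$ is 3~dB as $d\to0$,
1.25~dB at $d=1/2$, and 0~dB at $d=1$.

The upper bounds are for averages over noise levels, and we do not claim them
at each $\sigma$. Nor do we claim them for the original Q-MAP weights, for
which they can fail (Example~\ref{ex:atoms}).

The proofs use three known tools. The first is the envelope argument of
\cite{Zadik,PZ}, which we use to turn an integrated error into a transport
cost. The second is the dimensional evolution variational inequality of Erbar,
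Kuwada and Sturm \cite{EKS}. The third is the family of random tree codes,
which goes back to Derrida \cite{Derrida} and whose MMSE was studied in
\cite{MGS}. The main finding is that the bound obtained from the first two
tools is met, for every $d$, by a tree code with geometrically shrinking
levels, and that no other source-consistent denoiser does better on this code.

Section~\ref{sec:den} describes the denoisers, and Section~\ref{sec:ID} relates
information dimension to the MMSE. The results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conc} contains concluding remarks.

\subsection{Notations and definitions}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $h$ is
differential entropy. The quantizer $[x]_b=2^{-b}\lfloor2^bx\rfloor$ acts on
vectors coordinatewise. For random vectors $U$ and $V$, $\Wa^2(U,V)$ is the
minimum of $\E\|U-V\|^2$ over all couplings of their laws.

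For a random vector $X\in\RR^n$ with finite second moment, let
$Y_\sigma=X+\sigma Z$ and
\[
\mmse_X(\sigma)=\frac1n\E\|X-\E[X|Y_\sigma]\|^2,\qquad
i_X(\sigma)=\frac1nI(X;Y_\sigma).
\]
Denoisers may be randomized. The risk of a denoiser is
$R(\sigma)=\frac1n\E\|\hat X-X\|^2$. For $\tau\in(0,1)$, its \emph{average
normalized risk} is
\[
\av{R}\triangleq\frac1{\ln(1/\tau)}\int_\tau^1\frac{R(\sigma)}{\sigma^2}\,
\frac{d\sigma}{\sigma}.
\]
If $R$ is bounded and $R(\sigma)/\sigma^2$ converges as $\sigma\to0$, then
$\av R$ has the same limit as $\tau\to0$.

\section{Source-consistent denoisers}\label{sec:den}

Q-MAP with window length $k$, resolution $b$ and parameter $\lambda>0$
minimizes
\[
\|Y^n-u^n\|^2+\lambda\sum_{i=1}^{n-k+1}w([u_i^{i+k-1}]_b),\qquad
w(a)=-\ln P([X^k]_b=a).
\]
A pattern of probability zero has infinite weight, so it never occurs in the
output. The next definition isolates this property.

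\begin{definition}
A denoiser is \emph{$(k,\delta)$-consistent} with $\Xb$ if there is an offset
$O\in\{1,\dots,k\}$, independent of $(X^n,Z^n)$, with the following property.
Almost surely, every \emph{tile} $\hat X_i^{i+k-1}$, where
$1\le i\le n-k+1$ and $i\equiv O \pmod k$, is within $\delta$ of the support of
$X^k$ in the maximum norm.
\end{definition}

Q-MAP is $(k,2^{-b})$-consistent for every $\lambda>0$. Any denoiser with
values in the support of $X^n$ is $(k,0)$-consistent for all $k\le n$. This
covers maximum likelihood over the support, posterior sampling, and every
denoiser whose output has the law of the source.

With the tuning analyzed in \cite{ZJ}, a small dimension does not by itself
make the error of Q-MAP small.

\begin{example}[Dense atoms]\label{ex:atoms}
Let $\Xb$ be i.i.d.\ and discrete, with its atoms at all the rationals in
$(0,1)$. Its information dimension is zero \cite{Renyi}. Take $k=1$ and
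$\lambda=\sigma^{3/2}/b$, and let $b\to\infty$. The penalty is nonnegative and
tends to zero at every atom. Hence $\hat X_i$ tends to the point of $[0,1]$
nearest to $Y_i$, and the normalized risk tends to $1$ as $\sigma\to0$.
\end{example}

In this example rare patterns are selected far more often than the source
produces them. We remove this possibility by fixing how often each pattern is
used. Let $N=n-k+1$. A \emph{dictionary} is a list $a_1,\dots,a_N\in[0,1]^k$,
not depending on $\sigma$, whose empirical distribution converges weakly to the
law of $X^k$, almost surely, as $n\to\infty$. For an ergodic source, the $N$
windows of an independent clean training sequence of length $n$ form a
dictionary.

\begin{definition}[Balanced Q-MAP]
Find a permutation $\pi$ of $\{1,\dots,N\}$ that minimizes
\begin{equation}\label{eq:assign}
\sum_{i=1}^N\|Y_i^{i+k-1}-a_{\pi(i)}\|^2 .
\end{equation}
Draw $O$ uniformly from $\{1,\dots,k\}$, and set $\hat X_i^{i+k-1}=a_{\pi(i)}$
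for all $i\equiv O\pmod k$. Set the remaining symbols, fewer than $2k$, to
zero.
\end{definition}

Problem \eqref{eq:assign} is an assignment problem and can be solved with
$O(n^3)$ arithmetic operations. By linear programming duality, there are
weights $w_1,\dots,w_N$ such that $\pi(i)$ minimizes
$\|Y_i^{i+k-1}-a_j\|^2+w_j$ over $j$. Each patch is thus denoised by a rule of
the form used in the experiments of \cite{ZJ}, with new weights. The only
parameter is $k$. With training windows as the dictionary, the denoiser is
$(k,0)$-consistent. It is an empirical form of optimal transport from noisy to
clean data, which was proposed for denoising in \cite{Wang}.

The second denoiser is the deterministic sampler of diffusion models
\cite{Song}, used as in \cite{Theis}.

\begin{definition}[Flow denoiser]
For a bounded random vector $X$, let $F_t(y)=(y-\E[X|Y_t=y])/t$. Solve
$\frac{d}{dt}y_t=F_t(y_t)$ backwards from $y_\sigma=Y_\sigma$, and output
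$y_0=\lim_{t\to0}y_t$.
\end{definition}

The limit exists and has the law of $X$; see Section~\ref{sec:flow}.

\section{Information dimension and MMSE}\label{sec:ID}

We use the extension of R\'enyi's information dimension \cite{Renyi} to
processes given by Geiger and Koch \cite{GK}.

\begin{definition}
The upper information dimension of $\Xb$ is
\[
\bar d(\Xb)=\limsup_{b\to\infty}\lim_{k\to\infty}\frac{H([X^k]_b)}{kb\ln2}.
\]
When the limit in $b$ exists, it is denoted by $d(\Xb)$.
\end{definition}

The definition of Jalali and Poor \cite{JP}, used in \cite{ZJ}, takes the two
limits in the opposite order. By subadditivity of entropy its value is at least
$\bar d(\Xb)$. Our upper bounds therefore hold with either definition. The two
definitions agree on the sources in our lower bound.

The normalized MMSE can oscillate as $\sigma\to0$ \cite{WV}, but its average is
governed by the dimension. The I-MMSE formula \cite{GSV} and the bound
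$\mmse_X(t)\le t^2$ give
\begin{equation}\label{eq:immse}
0\le i_X(\tau)-i_X(\sigma)=\int_\tau^\sigma\mmse_X(t)\,\frac{dt}{t^3}
\le\ln\frac\sigma\tau,\qquad 0<\tau\le\sigma .
\end{equation}
Define
\[
d_\tau(X)\triangleq\av{\mmse_X}=\frac{i_X(\tau)-i_X(1)}{\ln(1/\tau)}\in[0,1].
\]

At $\sigma=2^{-b}$, the quantities $I(X^k;Y^k)$ and $H([X^k]_b)$ differ by at
most an absolute constant times $k$. Indeed,
$I(X^k;Y^k\,|\,[X^k]_b)\le\frac k2\ln2$. Also, $H([X^k]_b\,|\,Y^k)=O(k)$,
because $2^b([X_i]_b-[Y_i]_b)$ is an integer of size at most $|Z_i|+1$. Since
$I(X^k;Y^k)$ is subadditive in $k$, it follows that
\begin{equation}\label{eq:dim}
\limsup_{\tau\to0}\lim_{k\to\infty}d_\tau(X^k)=\bar d(\Xb),
\end{equation}
with a limit in $\tau$ when $d(\Xb)$ exists. In that case $d(\Xb)$ is the
smallest limiting average normalized risk of an unrestricted denoiser.

\section{Main Results}\label{sec:main}

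Recall that $\phi(d)=2d/(1+d)$. The first two theorems give the upper bound.

\begin{theorem}\label{thm:qmap}
Let $\Xb$ be stationary and ergodic with values in $[0,1]$, and let $R_{n,k}$
be the risk of balanced Q-MAP. For every $k$ and every $\tau\in(0,1)$,
\[
\limsup_{n\to\infty}\av{R_{n,k}}\le\phi\big(d_\tau(X^k)\big)+\frac3{\ln(1/\tau)} .
\]
Consequently,
\begin{equation}\label{eq:main}
\limsup_{\tau\to0}\,\limsup_{k\to\infty}\,\limsup_{n\to\infty}\av{R_{n,k}}
\le\phi\big(\bar d(\Xb)\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:flow}
Let $X$ be a bounded random vector of any length. For every $\tau\in(0,1)$, the
risk $R$ of the flow denoiser satisfies
\[
\av R\le\phi\big(d_\tau(X)\big)+\frac3{\ln(1/\tau)} .
\]
\end{theorem}

Posterior sampling has $\av R=2d_\tau(X)$. Up to the additive term, the flow
therefore improves on it by at least the factor $1+d_\tau(X)$, for every
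bounded source. The next theorem shows that $\phi$ cannot be lowered at any
$d\in(0,1)$.

\begin{theorem}\label{thm:conv}
For every $d\in(0,1)$ and $\epsilon>0$, there are a stationary ergodic process
$\Xb$ with values in $[0,1]$ and $d(\Xb)=d$, and positive constants
$k_0,\delta_0,\tau_0$, with the following property. Let $k\ge k_0$,
$n\ge k_0k$ and $\tau\le\tau_0$. Let $R(\sigma)$ be the infimum of the risk
over all $(k,\delta_0\sigma)$-consistent denoisers, which may depend on
$\sigma$ and on the law of $\Xb$. Then
\[
\av R\ge\phi(d)-\epsilon .
\]
\end{theorem}

The theorem applies to Q-MAP with $k\ge k_0$, $2^{-b}\le\delta_0\sigma$ and any
$\lambda>0$, and it remains true if the finite weights are changed arbitrarily.
Since $\phi(d)>d$, the general theorem anticipated in \cite{ZJ} cannot follow
from ergodicity and the existence of the information dimension alone.

On the two model sources of \cite{ZJ}, balancing loses nothing.

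\begin{proposition}\label{prop:ex}
Let $q\in(0,1)$. Suppose that at each time, independently, $X_i$ is a fresh
uniform variable on $(0,1)$ with probability $q$. Otherwise $X_i=0$ (the sparse
source) or $X_i=X_{i-1}$ (the piecewise-constant source). In both cases
$d(\Xb)=q$, and the left side of \eqref{eq:main} equals $q$.
\end{proposition}

To combine these results, let $R^*_{n,k}(\sigma)$ be the infimum of the risk
over $(k,0)$-consistent denoisers. Let $\Delta(\Xb)$ be the left side of
\eqref{eq:main} with $R^*_{n,k}$ in place of $R_{n,k}$. Then \eqref{eq:dim},
Theorems~\ref{thm:qmap} and~\ref{thm:conv}, and Proposition~\ref{prop:ex} give
the following.

\begin{corollary}
Let $d\in(0,1)$. Over all stationary ergodic processes with values in $[0,1]$
and information dimension $d$,
\[
\min_{\Xb}\Delta(\Xb)=d,\qquad \sup_{\Xb}\Delta(\Xb)=\frac{2d}{1+d}.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

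\subsection{Transport cost}

Pairing $Y_\sigma$ with the vector $X\in\RR^n$ that produced it costs
$n\sigma^2$. The fraction of this cost saved by the best pairing is
\[
A_X(\sigma)\triangleq1-\frac{\Wa^2(X,Y_\sigma)}{n\sigma^2}\in[0,1].
\]
We first bound $A_X$, and then show that it controls the risks of both
denoisers.

We use the evolution variational inequality of \cite[Theorem 3.17]{EKS} for the
space $\RR^n$, that is, with curvature $0$ and dimension $n$. In our notation
it reads as follows. Let $X$ and $V$ have finite second moments, and let $h(V)$
be finite. Then $s\mapsto\Wa^2(X+\sqrt sZ,V)$ is continuous on $[0,\infty)$ and
locally absolutely continuous on $(0,\infty)$, and for almost every $s$,
\begin{equation}\label{eq:evi}
\frac{d}{ds}\Wa^2(X+\sqrt sZ,V)\le
n\Big(1-\exp\frac{h(V)-h(X+\sqrt sZ)}{n}\Big).
\end{equation}
The time variable of \cite{EKS} is $s/2$.

\begin{lemma}\label{lem:A}
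For every random vector $X\in\RR^n$ with finite second moment and every
$\sigma>0$,
\begin{equation}\label{eq:A}
A_X(\sigma)\le\frac2\sigma\int_0^\sigma\Big(1-e^{-(i_X(t)-i_X(\sigma))}\Big)dt .
\end{equation}
Moreover, for $\tau\in(0,1)$ and $\Lambda=\ln(1/\tau)$,
\begin{equation}\label{eq:Aav}
\frac1\Lambda\int_\tau^1A_X(\sigma)\frac{d\sigma}\sigma
\le\phi\big(d_\tau(X)\big)+\frac2\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Take $V=Y_\sigma$ in \eqref{eq:evi}, and integrate over $s=t^2\in(0,\sigma^2)$.
The distance vanishes at the upper endpoint. Since
$h(Y_t)=n\,i_X(t)+\frac n2\ln(2\pi et^2)$, we obtain
\[
\frac1n\Wa^2(X,Y_\sigma)\ge\int_0^\sigma
\Big(\frac\sigma t\,e^{-(i_X(t)-i_X(\sigma))}-1\Big)2t\,dt
=2\sigma\int_0^\sigma e^{-(i_X(t)-i_X(\sigma))}dt-\sigma^2 .
\]
This is \eqref{eq:A}.

By \eqref{eq:immse}, $f(x)=i_X(e^{-x})$ is nondecreasing and 1-Lipschitz.
Substituting $\sigma=e^{-x}$ and $t=\sigma e^{-u}$ in \eqref{eq:A} gives
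\[
A_X(e^{-x})\le2\int_0^\infty e^{-u}\big(1-e^{-(f(x+u)-f(x))}\big)du .
\]
Write $d_\tau=d_\tau(X)=(f(\Lambda)-f(0))/\Lambda$. For every $u>0$,
\[
\frac1\Lambda\int_0^\Lambda\big(f(x+u)-f(x)\big)dx
=\frac1\Lambda\int_0^u\big(f(\Lambda+y)-f(y)\big)dy
\le u\,d_\tau+\frac{u^2}{2\Lambda}.
\]
The function $1-e^{-z}$ is concave, increasing and 1-Lipschitz on $[0,\infty)$.
By Jensen's inequality, the left side of \eqref{eq:Aav} is at most
\[
2\int_0^\infty e^{-u}\Big(1-e^{-u d_\tau}+\frac{u^2}{2\Lambda}\Big)du
=\frac{2d_\tau}{1+d_\tau}+\frac2\Lambda .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:width}
Let $T(U,V)$ be the maximum of $\E\langle U,V\rangle$ over couplings. Then
$n\sigma^2A_X(\sigma)=2(T(Y_\sigma,X)-\E\|X\|^2)$, so
$n\sigma A_X(\sigma)\to2T(Z,X)$ as $\sigma\to\infty$. Since $i_X(\sigma)\ge0$,
\eqref{eq:A} yields
\[
T(Z,X)\le n\int_0^\infty\big(1-e^{-I(X;X+tZ)/n}\big)dt .
\]
This is an equality for $X\sim\Nc(0,vI_n)$. It strengthens the bound
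$T(Z,X)\le\int_0^\infty I(X;X+tZ)\,dt$ of \cite[Theorem 2.1]{IM}.
\end{remark}

\subsection{Balanced Q-MAP}

\begin{proof}[Proof of Theorem~\ref{thm:qmap}]
Write $x_i=X_i^{i+k-1}$ and $z_i=Z_i^{i+k-1}$, and use the same $X^n$, $Z^n$
and dictionary for all $\sigma$. Define
\begin{align}
g(\sigma)&=\max_\pi\frac1N\sum_{i=1}^N\Big(2\langle z_i,a_{\pi(i)}-x_i\rangle
-\frac1\sigma\|a_{\pi(i)}-x_i\|^2\Big)\label{eq:g1}\\
&=\frac\sigma N\sum_{i=1}^N\|z_i\|^2
-\frac1\sigma\min_\pi\frac1N\sum_{i=1}^N\|x_i+\sigma z_i-a_{\pi(i)}\|^2 .
\label{eq:g2}
\end{align}
The maximizers in \eqref{eq:g1} are the minimizers of \eqref{eq:assign}. Let
$e(\sigma)=\frac1N\sum_i\|a_{\pi(i)}-x_i\|^2$, where $\pi$ is the permutation
chosen by the denoiser. Each window is used with probability $1/k$, so
\begin{equation}\label{eq:Re}
R_{n,k}(\sigma)\le\frac{\E\,e(\sigma)}k+\frac{2k}n .
\end{equation}

The function $g$ is a maximum of finitely many affine functions of $1/\sigma$.
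It is therefore locally Lipschitz, and $g'(\sigma)=e(\sigma)/\sigma^2$ except
at finitely many points. Integration by parts gives
\begin{equation}\label{eq:area}
\int_\tau^1\frac{e(\sigma)}{\sigma^3}d\sigma
=g(1)-\frac{g(\tau)}\tau+\int_\tau^1\frac{g(\sigma)}{\sigma^2}d\sigma .
\end{equation}

The process $(X_i,Z_i)$ is ergodic, because $\Xb$ is ergodic and the noise is
i.i.d.\ and independent of it. Hence, almost surely, the empirical distribution
of the pairs $(x_i,z_i)$ converges to the law of $(X^k,Z^k)$, weakly and with
second moments. The minimum in \eqref{eq:g2} is the squared Wasserstein
distance between two empirical distributions. Thus, almost surely and for all
$\sigma$,
\[
g(\sigma)\to k\sigma-\frac1\sigma\Wa^2(X^k,X^k+\sigma Z^k)
=k\sigma A_{X^k}(\sigma).
\]
On $[\tau,1]$ we have $|g|\le\frac{2\sqrt k}N\sum_i\|z_i\|+k/\tau$, and the
right side is bounded in $L^2$ uniformly in $n$. We may therefore take
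expectations in \eqref{eq:area} and pass to the limit. With \eqref{eq:Re} and
$0\le A_{X^k}\le1$, this gives
\begin{equation}\label{eq:RA}
\limsup_{n\to\infty}\av{R_{n,k}}\le\frac1{\ln(1/\tau)}
\Big(1+\int_\tau^1A_{X^k}(\sigma)\frac{d\sigma}\sigma\Big).
\end{equation}
The first claim follows from \eqref{eq:Aav}. The second follows from
\eqref{eq:dim}, since $\phi$ is continuous and increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
The pattern of zeros, or of jumps, of $X^k$ determines a linear subspace $S$
that contains $X^k$, and $qk\le\E\dim S\le qk+1$. Conditioning on the pattern
gives $H([X^k]_b)=(\E\dim S)\,b\ln2+O(k)$, so $d(\Xb)=q$. By \eqref{eq:dim},
the left side of \eqref{eq:main} is at least $q$.

Fix $k$ and $\eta>0$. For each pattern, choose a compact set of vectors having
exactly that pattern, so that these sets have total probability at least
$1-\eta$. They are at positive distance from each other. Let $U$ have the law
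of $X^k$ and be optimally coupled with $Y^k$. Then
$\E\|U-X^k\|^2\le4k\sigma^2$. So, for small $\sigma$, the vectors $U$ and $X^k$
lie in the same compact set with probability at least $1-3\eta$. On this event
$\|Y^k-U\|\ge\sigma\|Z_\perp\|$, where $Z_\perp$ is the component of $Z^k$
orthogonal to $S$. By the Cauchy--Schwarz inequality,
\[
\sigma^{-2}\Wa^2(X^k,Y^k)\ge k-\E\dim S-\sqrt{3\eta\,\E\|Z^k\|^4}.
\]
Hence $\limsup_{\sigma\to0}A_{X^k}(\sigma)\le q+1/k$.

For $k'\ge k$, restricting a coupling to $\lfloor k'/k\rfloor$ disjoint blocks
shows that $A_{X^{k'}}\le A_{X^k}+k/k'$. By \eqref{eq:RA}, the left side of
\eqref{eq:main} is at most $q+1/k$ for every $k$.
\end{proof}

\subsection{Flow denoiser}\label{sec:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $X\in\RR^n$, and let $p_t$ be the density of $Y_t$. The Jacobian of
$y\mapsto\E[X|Y_t=y]$ is $t^{-2}\operatorname{Cov}(X|Y_t=y)$. So $F_t$ is
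smooth, and it is Lipschitz in $y$ uniformly for $t$ in compact subsets of
$(0,\infty)$. We have $F_t=-t\nabla\ln p_t$, and hence
$\partial_tp_t+\operatorname{div}(p_tF_t)=0$. The flow therefore carries $p_s$
to $p_t$ for all $s,t>0$.

Consider one random trajectory $(y_t)_{t>0}$ with $y_t\sim p_t$. Since
$F_t(Y_t)=\E[Z|Y_t]$,
\begin{equation}\label{eq:speed}
\E\|F_t(y_t)\|^2=n-n\mmse_X(t)/t^2\le n .
\end{equation}
It follows that $y_0$ exists almost surely and in $L^2$, and that it has the
law of $X$. It also follows that $C(\sigma)=\E\|y_\sigma-y_0\|^2$ is locally
absolutely continuous, with $C(\sigma)\le n\sigma^2$ and
$C'(\sigma)=2\E\langle y_\sigma-y_0,F_\sigma(y_\sigma)\rangle$ almost
everywhere. The pair $(y_0,y_\sigma)$ is a coupling of $X$ and $Y_\sigma$.
Therefore
\[
0\le B(\sigma)\triangleq1-\frac{C(\sigma)}{n\sigma^2}\le A_X(\sigma).
\]

The conditional mean at the observation $y_\sigma$ is
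$y_\sigma-\sigma F_\sigma(y_\sigma)$. By orthogonality and \eqref{eq:speed},
\[
nR(\sigma)=n\mmse_X(\sigma)+\E\|y_\sigma-y_0-\sigma F_\sigma(y_\sigma)\|^2
=n\sigma^2+C(\sigma)-\sigma C'(\sigma).
\]
Equivalently, $R(\sigma)/\sigma^2=(\sigma B(\sigma))'$. Hence
\[
\int_\tau^1\frac{R(\sigma)}{\sigma^3}d\sigma
=B(1)-B(\tau)+\int_\tau^1B(\sigma)\frac{d\sigma}\sigma
\le1+\int_\tau^1A_X(\sigma)\frac{d\sigma}\sigma ,
\]
and \eqref{eq:Aav} completes the proof.
\end{proof}

\subsection{A hard code}

For the converse, we first construct a finite code that is hard to denoise over
a long range of noise levels. The argument has two steps. Given a suitable
ancestor of the codeword in a tree, the conditional mean is nearly linear in
the observation. This linear estimate is then shown to be far from every
codeword.

\subsubsection{Construction}
Fix $d,\theta\in(0,1)$ and an integer $L\ge1$, and let the length $m$ tend to
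infinity. Random $o(1)$ terms tend to zero in probability.

Take a rooted tree of depth $L$ in which each internal node has
$M=\lceil\theta^{-dm/2}\rceil$ children. Each edge from depth $l-1$ to depth
$l$ carries an independent $\Nc(0,s_lI_m)$ vector, where
$s_l=(1-\theta)\theta^{l-1}$. Identify a node with the sum of the vectors on
its path from the root. The variance below depth $i$ is
\[
v_i=\sum_{l=i+1}^Ls_l=\theta^i-\theta^L .
\]
A leaf with edge vectors $\xi_1,\dots,\xi_L$ is \emph{regular} if
$|\frac1m\langle\xi_l,\xi_{l'}\rangle-s_l1_{\{l=l'\}}|\le m^{-1/4}$ for all
$l,l'$.

Let $W$ be a leaf whose position is uniform and independent of the edge
vectors, and let $W_0=0,W_1,\dots,W_L=W$ be its ancestors. It is regular with
probability tending to one. Let $Z\sim\Nc(0,I_m)$ be independent of everything
else. For $i<L$, let $\Lc_i$ be the set of regular leaves whose last common
ancestor with $W$ is $W_i$. Define
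\[
\rho=\frac{\sqrt{(1-\theta)(1-\theta^d)}}{1-\theta^{(1+d)/2}},\qquad
\kappa=\sqrt{1-\rho^2}=\frac{\theta^{d/2}-\theta^{1/2}}{1-\theta^{(1+d)/2}},
\qquad c=\frac{\sqrt{1-\theta}-\sqrt{1-\theta^d}}2>0 .
\]
Note that $\kappa\to(1-d)/(1+d)$ as $\theta\to1$.

\subsubsection{Distances to other branches}

\begin{lemma}\label{lem:dist}
Let $i<L$, and let $t\in\RR^m$ be a function of $(W_1,\dots,W_L,Z)$ with
$\|t\|^2/m\to T>0$ in probability. Then, uniformly over $u\in\Lc_i$,
\begin{align}
\tfrac1m\|u-W_i-t\|^2&\ge\kappa(v_i-T)-\theta^L-o(1),\label{eq:dist}\\
\tfrac1{\sqrt m}\|u-W\|&\ge2c\,\theta^{i/2}-o(1).\label{eq:sep}
\end{align}
\end{lemma}

\begin{proof}
Consider a path of $l$ edges that leaves the path of $W$ at $W_i$. Its edge
vectors are independent of $t$ and span a uniformly random $l$-dimensional
subspace. The squared norm of the projection of $t/\|t\|$ on this subspace has
the $\mathrm{Beta}(l/2,(m-l)/2)$ law. It exceeds a fixed $x\in(0,1)$ with
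probability at most $(1-x)^{m/2}e^{o(m)}$. There are at most
$M^l=\theta^{-dlm/2}e^{o(m)}$ such paths. By the union bound, all these squared
norms are at most $1-\theta^{dl}+o(1)$.

Let $u\in\Lc_i$ have edge vectors $\xi_1,\dots,\xi_L$, and let $r_l$ be the
cosine of the angle between $t$ and $\xi_{i+l}$. By regularity, the normalized
edge vectors are orthonormal up to $o(1)$. Hence
\begin{equation}\label{eq:cum}
r_1^2+\dots+r_l^2\le1-\theta^{dl}+o(1),\qquad 1\le l\le L-i .
\end{equation}
The weights $\omega_l=\theta^{(1-d)(l-1)/2}$ are decreasing. Summation by parts
in \eqref{eq:cum} gives
\[
\sum_l\omega_lr_l^2\le\sum_l\omega_l\big(\theta^{d(l-1)}-\theta^{dl}\big)+o(1)
\le\frac{1-\theta^d}{1-\theta^{(1+d)/2}}+o(1).
\]
Also, $\sum_ls_{i+l}/\omega_l\le\theta^i(1-\theta)/(1-\theta^{(1+d)/2})$. By
the Cauchy--Schwarz inequality,
\[
\tfrac1m\langle u-W_i,t\rangle=\sqrt T\sum_lr_l\sqrt{s_{i+l}}+o(1)
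\le\rho\sqrt{\theta^iT}+o(1).
\]
Now $\|u-W_i\|^2/m=\theta^i-\theta^L+o(1)$, and
$2\rho\sqrt{\theta^iT}\le(1-\kappa)\theta^i+(1+\kappa)T$ because
$\rho^2=(1-\kappa)(1+\kappa)$. So the left side of \eqref{eq:dist} is at least
$\kappa(\theta^i-T)-\theta^L-o(1)$. Since $\theta^i\ge v_i$, this proves
\eqref{eq:dist}.

For \eqref{eq:sep}, use \eqref{eq:cum} with $t=W-W_i$ and $l=1$. The component
of $(u-W)/\sqrt m$ in the direction of $\xi_{i+1}$ is then at least
$\sqrt{s_{i+1}}-\sqrt{(1-\theta^d)v_i}-o(1)\ge2c\,\theta^{i/2}-o(1)$.
\end{proof}

\subsubsection{The conditional mean}

\begin{lemma}\label{lem:lin}
Let $\sigma>0$ and $j\in\{0,\dots,L\}$ satisfy
\begin{equation}\label{eq:j}
(1-d)\theta^j\le d(\sigma^2-\theta^L).
\end{equation}
Put $Y=W+\sigma Z$, $\alpha=v_j/(v_j+\sigma^2)$ and $P=W_j+\alpha(Y-W_j)$. Let
$Q$ be the conditional mean of $W$ given $Y$, $W_j$ and the tree. Then
$\E\|Q-P\|^2=o(m)$. Moreover, uniformly over regular leaves $u$,
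\begin{equation}\label{eq:far}
\tfrac1m\|u-P\|^2\ge\alpha\sigma^2\min\{\kappa,\,1-\alpha-\kappa\alpha\}
-\theta^L-o(1).
\end{equation}
\end{lemma}

\begin{proof}
For $j\le i<L$, condition \eqref{eq:j} gives $\theta^i\le d(v_i+\sigma^2)$.
Since $v_i-v_{i+1}=(1-\theta)\theta^i$ and $d(1-\theta)<1-\theta^d$, the strict
inequalities
\begin{equation}\label{eq:cap}
v_{i+1}+r^2>\theta^d(v_i+r^2),\qquad j\le i<L,
\end{equation}
hold for $r=\sigma$. Fix $r\in(0,\sigma)$ for which they still hold.

Let $\mathcal F$ denote the tree together with $W_j$, and let $p$ be the
density of $Y'=W+rZ$ given $\mathcal F$. Write $\gamma_s$ for the density of
$\Nc(0,sI_m)$. Then $p(Y')$ is the average of $\gamma_{r^2}(Y'-u)$ over the
$M^{L-j}$ leaves $u$ below $W_j$. At most $M^{L-i}$ of these leaves have $W_i$
as their last common ancestor with $W$. Averaging over the edges off the path
of $W$ therefore gives
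\[
\E[p(Y')\mid W_1,\dots,W_L,Z]\le
\sum_{i=j}^LM^{-(i-j)}\gamma_{v_i+r^2}(Y'-W_i).
\]
The variable $\chi_i=\|Y'-W_i\|^2/(v_i+r^2)$ is chi-squared with $m$ degrees of
freedom. By \eqref{eq:cap} and the choice of $M$, the logarithm of the $i$th
term is at most
\[
-\frac m2\ln\big(2\pi e(v_j+r^2)\big)+\frac{|m-\chi_i|}2 .
\]
Jensen's inequality now gives
$h(Y'|\mathcal F)\ge\frac m2\ln(2\pi e(v_j+r^2))-O(\sqrt m)$. Equivalently,
\[
I(W;Y'\,|\,\mathcal F)\ge\frac m2\ln\Big(1+\frac{v_j}{r^2}\Big)-O(\sqrt m).
\]

Let $\mu(t)$ be the MMSE per coordinate of $W$ given $W+tZ$ and $\mathcal F$.
It is at most the error $\ell(t)=v_jt^2/(v_j+t^2)$ of the linear estimate. By
the I-MMSE formula, the last display says that
$\int_r^\infty(\ell(t)-\mu(t))t^{-3}dt\to0$. Since $\mu$ and $\ell$ are
nondecreasing, this implies $\liminf_m\mu(\sigma)\ge\ell(r')$ for every
$r'\in(r,\sigma)$. Thus $\mu(\sigma)\to\ell(\sigma)$. By orthogonality,
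$\E\|Q-P\|^2=m(\ell(\sigma)-\mu(\sigma))=o(m)$.

We turn to \eqref{eq:far}, and use the identity $(1-\alpha)v_j=\alpha\sigma^2$.
Suppose first that $u\in\Lc_i$ with $i<j$. Apply Lemma~\ref{lem:dist} to
$t=P-W_i$, for which
\[
T=v_i-v_j+\alpha^2(v_j+\sigma^2)=v_i-\alpha\sigma^2 .
\]
The resulting lower bound is $\kappa\alpha\sigma^2-\theta^L-o(1)$.

Suppose next that $u\in\Lc_i$ with $i\ge j$. Then
\[
u-P=(1-\alpha)(W_i-W_j)+(u-W_i-t),\qquad t=\alpha(Y-W_i),
\]
and $T=\alpha^2(v_i+\sigma^2)$. The inner product of $W_i-W_j$ with $t$ is
$o(m)$ by independence. Its inner product with $u-W_i$ is $o(m)$ because $u$ is
regular. Lemma~\ref{lem:dist} gives
\[
\tfrac1m\|u-P\|^2\ge(1-\alpha)^2(v_j-v_i)
+\kappa\big(v_i-\alpha^2(v_i+\sigma^2)\big)-\theta^L-o(1).
\]
This bound also holds for $u=W$, with $i=L$, since its second term is then
nonpositive. The sum of the first two terms is affine in $v_i\in[0,v_j]$. It
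equals $\kappa\alpha\sigma^2$ at $v_i=v_j$ and
$\alpha\sigma^2(1-\alpha-\kappa\alpha)$ at $v_i=0$. This proves \eqref{eq:far}.
\end{proof}

\subsubsection{Selecting the code}

\begin{lemma}\label{lem:code}
Let $d,\eta\in(0,1)$. There are constants $\theta,c\in(0,1)$ and $C>1$ with the
following property. For every $L$, with $\zeta=\theta^{L/2}$, and all large
$m$, there is a finite set $\Cc\subset\RR^m$ such that:
\begin{enumerate}
\item[(i)] $\ln|\Cc|=dm\ln(1/\zeta)+o(m)$ as $m\to\infty$;
\item[(ii)] $\|u\|\le2\sqrt m$ and $\|u-u'\|\ge c\zeta\sqrt m$ for all distinct
$u,u'\in\Cc$;
\item[(iii)] if $U$ is uniform on $\Cc$ and $\sigma\in[C\zeta,1/C]$, then every
$\Cc$-valued estimate $\hat U$ based on $U+\sigma Z$ satisfies
$\E\|\hat U-U\|^2\ge(\phi(d)-\eta)m\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C^2>\max\{1/d,\,d/(1-d)\}$. For $\sigma\in[C\zeta,1/C]$, condition
\eqref{eq:j} holds for $j=L$ and fails for $j=0$. Take the smallest $j$ for
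which it holds. Then
\[
\theta\,\frac{d(\sigma^2-\theta^L)}{1-d}<\theta^j\le
\frac{d(\sigma^2-\theta^L)}{1-d},\qquad \theta^L\le\frac{\sigma^2}{C^2}.
\]
As $\theta\to1$ and $C\to\infty$, we therefore have $\alpha\to d$, uniformly in
$L$ and $\sigma$. Both $\kappa$ and $1-\alpha-\kappa\alpha$ tend to
$(1-d)/(1+d)$. Since $d+d(1-d)/(1+d)=\phi(d)$, we can fix $\theta$ and $C$ so
that, for all $L$ and all such $\sigma$,
\begin{equation}\label{eq:target}
\alpha+\alpha\min\{\kappa,\,1-\alpha-\kappa\alpha\}-\frac{\theta^L}{\sigma^2}
\ge\phi(d)-\frac\eta3 .
\end{equation}

Fix $L$. The least risk in (iii) is nondecreasing in $\sigma$, because an
estimator can add noise. It is thus enough to prove (iii), with $\eta/2$ in
place of $\eta$, on a sufficiently fine finite grid of noise levels that does
not depend on $m$.

Let $\Cc$ be the set of regular leaves at distance at least $c\zeta\sqrt m$
from every other regular leaf. It satisfies (ii) for large $m$. By
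\eqref{eq:sep}, $W\in\Cc$ with probability tending to one. At each grid point,
the following nonnegative variables have expectations tending to zero:
\[
\frac{\|Q-P\|^2}m,\qquad
\Big|\frac{\|W-P\|^2}m-\alpha\sigma^2\Big|,\qquad
\Big(1+\frac{\|W\|^2}m\Big)1_{\{W\notin\Cc\}} .
\]
For the second, note that $W-P\sim\Nc(0,\alpha\sigma^2I_m)$. The indicator that
\eqref{eq:far} fails, with a suitable deterministic $o(1)$, has the same
property. By Markov's inequality, we can choose for each $m$ a tree given which
all these expectations are still $o(1)$. Fix these trees. Then
$|\Cc|=(1-o(1))M^L$, which gives (i).

Let $\hat U$ be any $\Cc$-valued estimator, applied to $Y=W+\sigma Z$. By
orthogonality,
\[
\E\|\hat U-W\|^2=\E\|\hat U-Q\|^2+\E\|Q-W\|^2 .
\]
Replacing $Q$ by $P$ changes the square root of each term by $o(\sqrt m)$. By
\eqref{eq:far} and \eqref{eq:target}, the sum is at least
$(\phi(d)-\eta/3)m\sigma^2-o(m)$, uniformly in $\hat U$. The event
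$W\notin\Cc$ contributes $o(m)$, because $\|\hat U\|\le2\sqrt m$. Conditioned
on $W\in\Cc$, the leaf $W$ is uniform on $\Cc$. This proves (iii).
\end{proof}

\subsection{A worst-case source}

We now repeat the code at all scales, and concatenate independent copies of the
resulting vector.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\eta>0$ be small, and choose $d'\in(d,1)$ with $d/d'\ge1-\eta$. Apply
Lemma~\ref{lem:code} to $d'$ and $\eta$, and define $\beta$ by
\begin{equation}\label{eq:beta}
\ln\frac1\beta=\frac{\ln|\Cc|}{(m+1)d}.
\end{equation}
By (i), $\beta\to\zeta^{d'/d}$ as $m\to\infty$. Taking first $L$ and then $m$
large, we may assume that $m\ge1/\eta$ and
\begin{equation}\label{eq:choice}
\beta\le\frac{\eta c\zeta}{16},\qquad
\frac{\ln(1/\zeta)-2\ln C}{\ln(1/\beta)}\ge1-3\eta .
\end{equation}
From now on $L$ and $m$ are fixed.

\emph{A self-similar vector.}
Let $V=\sum_{l\ge0}\beta^lU_l$, with digits $U_l$ that are i.i.d.\ and uniform
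on $\Cc$. Let $K$ be the support of $V$. Suppose that the digits of $x,x'\in K$
first differ at index $l_0$. By (ii) and \eqref{eq:choice},
\[
\sum_{l>l_0}\beta^l\|u_l-u'_l\|\le8\sqrt m\,\beta^{l_0+1}
\le\frac\eta2\,\beta^{l_0}\|u_{l_0}-u'_{l_0}\| .
\]
It follows that
\begin{equation}\label{eq:digits}
\|x-x'\|^2\ge(1-\eta)\beta^{2l}\|u_l-u'_l\|^2\qquad\text{for every }l\ge0 .
\end{equation}
In particular, the digits of a point of $K$ are unique.

Let $\hat V$ be a $K$-valued estimate based on $V+\sigma Z$. Its $l$th digit is
a $\Cc$-valued estimate of $U_l$ at noise level $\sigma\beta^{-l}$, in which
the other digits of $V$ act as independent randomization. By (iii) and
\eqref{eq:digits},
\begin{equation}\label{eq:V}
\E\|\hat V-V\|^2\ge(1-\eta)(\phi(d)-\eta)\,m\sigma^2
\end{equation}
whenever $\sigma\in\bigcup_{l\ge0}\beta^l[C\zeta,1/C]$.

Since $\|V\|\le4\sqrt m$, the vector
$\tilde V=\frac14(1,\dots,1)+V/(16\sqrt m)$ lies in $[0,\frac12]^m$, and its
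support $\tilde K$ has diameter at most $\frac12$. By scaling, \eqref{eq:V}
holds for $\tilde K$-valued estimates of $\tilde V$ at all noise levels in
\[
G=\frac1{16\sqrt m}\bigcup_{l\ge0}\beta^l[C\zeta,1/C].
\]
By \eqref{eq:choice}, there is a $\tau_0$ such that, for all $\tau\le\tau_0$,
the set $G$ occupies a fraction at least $1-4\eta$ of $[\tau,1]$ under the
measure $d\sigma/\sigma$.

\emph{The source.}
Let $\Xb$ be a concatenation of independent copies of the block
$(1,\tilde V)$, of length $m+1$, with a uniformly random phase. This process is
stationary and ergodic. The symbol $1$ marks the start of each block.

Fixing the first $l$ digits splits $\tilde K$ into $|\Cc|^l$ equiprobable
pieces. Their diameters are $O(\beta^l)$, and by \eqref{eq:digits} their mutual
distances are at least a constant times $\beta^l$. With \eqref{eq:beta}, this
gives $H([\tilde V]_b)=(m+1)\,d\,b\ln2+O(1)$. Conditioning on the phase, we
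obtain $H([X^k]_b)=k\,d\,b\ln2+O(k+b)$. Hence $d(\Xb)=d$, in either order of
the limits.

\emph{The risk.}
Consider a $(k,0)$-consistent denoiser and $\sigma\in G$, and condition on the
phase and the offset. There are at least $n/k-2$ tiles, and each contains at
least $k/(m+1)-2$ complete source blocks. Fix one such block. Since the tile of
the output lies in the support of $X^k$, there are two cases. Either the output
on this block lies in $\{1\}\times\tilde K$, or its first symbol is at most
$\frac12$. In the second case the squared error on the block is at least
$\frac14$, so replacing the output by a fixed point of $\{1\}\times\tilde K$
does not increase it.

The observations outside the block are independent of the block and its noise.
The expected squared error on the block is therefore at least the right side of
\eqref{eq:V}. Take $k_0\ge2(m+1)/\eta$. For $k\ge k_0$ and $n\ge k_0k$, the
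risk is at least
\[
\Big(1-\frac{2k}n\Big)\Big(1-\frac{2(m+1)}k\Big)\frac m{m+1}
(1-\eta)(\phi(d)-\eta)\sigma^2\ge(1-\eta)^4(\phi(d)-\eta)\sigma^2 .
\]

Finally, put $\delta_0=\eta$. Moving each tile of a
$(k,\delta_0\sigma)$-consistent output to a nearest point of the support gives
a $(k,0)$-consistent denoiser, and changes the square root of the risk by at
most $\eta\sigma$. Thus, for $\tau\le\tau_0$,
\[
\av R\ge(1-4\eta)\Big((1-\eta)^2\sqrt{\phi(d)-\eta}-\eta\Big)^2 .
\]
The right side exceeds $\phi(d)-\epsilon$ when $\eta$ is small enough.
\end{proof}

\section{Conclusions}\label{sec:conc}

For bounded stationary ergodic sources of information dimension $d\in(0,1)$,
the best limiting average normalized risk of a source-consistent denoiser lies
between $d$ and $2d/(1+d)$, and neither end can be improved. The sparse and
piecewise-constant sources of \cite{ZJ} are at the lower end. Self-similar tree
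codes approach the upper end. Balanced Q-MAP meets the worst-case optimal
guarantee from clean training data, without knowing the noise level, and the
probability flow meets it with exact scores.

The analysis of balanced Q-MAP is asymptotic in the length of the training
sequence, and the amount of data needed at a given noise level remains to be
determined. The worst-case risk at a single noise level is also left open.

\begin{thebibliography}{99}

\bibitem{ZJ}
W.~Zhou and S.~Jalali. Denoising of structured random processes.
arXiv:1901.05937, 2019.

\bibitem{ZWJ}
W.~Zhou, J.~Wabnig, and S.~Jalali. Bayesian denoising of structured sources and
its implications on learning-based denoising. \emph{Information and Inference},
12(4), 2023.

\bibitem{BM}
Y.~Blau and T.~Michaeli. The perception-distortion tradeoff. In \emph{Proc.
IEEE Conf. on Computer Vision and Pattern Recognition}, 2018.

\bibitem{Donoho}
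D.~L. Donoho. The Kolmogorov sampler. Technical report, Department of
Statistics, Stanford University, 2002.

\bibitem{FMM}
D.~Freirich, T.~Michaeli, and R.~Meir. A theory of the distortion-perception
tradeoff in Wasserstein space. arXiv:2107.02555, 2021.

\bibitem{Theis}
L.~Theis, T.~Salimans, M.~D. Hoffman, and F.~Mentzer. Lossy compression with
Gaussian diffusion. arXiv:2206.08889, 2022.

\bibitem{Zadik}
I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure
theorem. arXiv:2605.30321, 2026.

\bibitem{PZ}
R.~Pathak and N.~Zhivotovskiy. Gaussian width of convex sets via integral
decompositions, projections, and the distribution of intrinsic volumes.
arXiv:2603.02714, 2026.

\bibitem{IM}
Integrated minimum mean-square error and entropic optimal transport.
Preprint, arXiv:2612.49174.

\bibitem{EKS}
M.~Erbar, K.~Kuwada, and K.-T. Sturm. On the equivalence of the entropic
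curvature-dimension condition and Bochner's inequality on metric measure
spaces. \emph{Invent. Math.}, 201(3):993--1071, 2015.

\bibitem{Derrida}
B.~Derrida. A generalization of the random energy model which includes
correlations between energies. \emph{J. Physique Lett.}, 46(9):401--407, 1985.

\bibitem{MGS}
N.~Merhav, D.~Guo, and S.~Shamai. Statistical physics of signal estimation in
Gaussian noise: Theory and examples of phase transitions. \emph{IEEE Trans.
Inform. Theory}, 56(3):1400--1416, 2010.

\bibitem{Renyi}
A.~R\'enyi. On the dimension and entropy of probability distributions.
\emph{Acta Math. Acad. Sci. Hungar.}, 10:193--215, 1959.

\bibitem{Wang}
W.~Wang, F.~Wen, Z.~Yan, and P.~Liu. Optimal transport for unsupervised
denoising learning. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 45(2),
2023.

\bibitem{Song}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
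Score-based generative modeling through stochastic differential equations. In
\emph{Proc. Int. Conf. on Learning Representations}, 2021.

\bibitem{GK}
B.~C. Geiger and T.~Koch. On the information dimension of stochastic processes.
\emph{IEEE Trans. Inform. Theory}, 65(10), 2019. arXiv:1702.00645.

\bibitem{JP}
S.~Jalali and H.~V. Poor. Universal compressed sensing for almost lossless
recovery. \emph{IEEE Trans. Inform. Theory}, 63(5):2933--2953, 2017.

\bibitem{WV}
Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory},
57(8):4857--4879, 2011.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square
error in Gaussian channels. \emph{IEEE Trans. Inform. Theory},
51(4):1261--1282, 2005.

\end{thebibliography}

\end{document}
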